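\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Ball}{\mathrm{Ball}}
\newcommand{\tO}{\tilde{O}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Regret Proof for Global Optimization\\ with Parametric Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The GO-UCB algorithm of Liu and Wang maximizes an unknown function from noisy evaluations by fitting a smooth model with $d$ parameters. Their main theorem bounds its cumulative regret by $\tO(d^2\sqrt T/\mu)$, where $T$ is the horizon and $\mu$ measures the local growth of the loss. We give a short, elementary proof of this theorem for the same algorithm. The proof follows one number, the squared estimation error in the norm of the confidence ellipsoid. This number controls the linearization error, so it obeys a scalar recursion, which we obtain by expanding a square. No self-normalized inequality, regression theorem or self-concordance is needed.
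\end{abstract}

\section{Introduction}\label{sec:intro}

A learner wishes to solve
\[
\max_{x\in\cX} f(x),
\]
where $f$ is unknown and need not be concave or even continuous, as happens in hyper-parameter tuning and material design. Querying a point $x_t$ returns $y_t=f(x_t)+\eta_t$, where the noise variables are independent, centered and $\sigma$-sub-Gaussian. If $f^*$ is the maximum value, that query incurs regret $r_t=f^*-f(x_t)$. The cumulative regret $R_N$ is the sum of the regrets of the first $N$ queries.

\textbf{GO-UCB and its analysis.}
\citet{liu2023} assume that $f$ belongs to a smooth parametric family, with true parameter $w^*$. Their algorithm GO-UCB fits a pilot estimate $\hat w_0$ to $\sqrt T$ uniform queries (Phase I). It then makes $T$ optimistic queries (Phase II), guided by an ellipsoid $\Ball_t$ with center $\hat w_t$ and matrix $\Sigma_t$. Their Theorem 4.1 bounds the regret by $\tO(d^2\sqrt T/\mu)$.

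The hard part is to keep $w^*$ in $\Ball_t$. Each estimate is computed from linearizations at all the earlier estimates, so errors feed back. The original proof splits the closed form of $\hat w_t-w^*$ into three vectors and bounds them twice, first in the Euclidean norm by induction and then in the $\Sigma_t$-norm. It imports the self-normalized inequality for vector martingales \citep{abbasi2011}. For Phase I it imports a fast rate for least squares \citep{nowak2007} and converts it into a parameter bound through self-concordance.

\textbf{Contributions.}
\begin{enumerate}
\item We prove the theorem from first principles, with explicit constants and with no change to the algorithm. All probability estimates come from Markov's inequality and union bounds.
\item The proof covers a range of tunings. The original one gives $\tO(d^2\sqrt T/\mu)$, and the smallest one gives $\tO((d^{3/2}/\mu+d)\sqrt T)$.
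\end{enumerate}

\textbf{Technical ideas.}
\begin{enumerate}
\item We track only $V_t=\|\hat w_t-w^*\|^2_{\Sigma_t}$, the quantity that decides whether $w^*\in\Ball_t$. With regularization weight $\lambda$, the Taylor remainder in round $t$ is $O(V_t/\lambda)$, and
\[
V_{t+1}\le V_t+(\text{noise terms})+O(V_t^2/\lambda^2).
\]
Since $\lambda^2$ is proportional to $T$, the last term stays small over $T$ rounds. This replaces the three-vector decomposition and both of its estimates.
\item The noise terms are scalars, and the one that is linear in $\eta_t$ has the form $2a\eta_t-a^2/2$. The definition of sub-Gaussian noise bounds its exponential moment directly. The same expression occurs in Phase I, so one inequality replaces both imported results.
\end{enumerate}

\section{Related Work}\label{sec:rw}

The problem, the algorithm and the theorem are due to \citet{liu2023}, and our last step, from confidence sets to regret, follows theirs. Two later papers simplify Phase II by taking every gradient at $\hat w_0$: \citet{li2024} for federated optimization and \citet{siam2026} for quantum oracles. The second does so expressly to avoid the original induction. Freezing the gradients removes the feedback but changes the estimator, so these arguments do not prove the theorem for GO-UCB. \citet{hwang2025} keep the moving linearization in an algorithm for multinomial logit bandits. Their geometric condition already omits self-concordance, and with a longer first phase they obtain regret linear in $d$ for that model.

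Our tools are classical. \citet{dani2008} bound the growth of $V_t$ round by round for linear bandits and finish with Freedman's inequality. This is the closest precedent for our argument. Similar recursions underlie the online Newton step \citep{hazan2007} and the analysis of the extended Kalman filter for generalized linear models by \citet{vilmarest2021}. The link between that filter and incrementally linearized least squares is also well known \citep{bertsekas1996}. What we add is the observation that for GO-UCB the recursion closes in $V_t$ alone, so that it proves localization and confidence together.

Offsetting a noise term by a negative square is standard in least squares \citep{russo2013,liang2015}, and our Phase I argument is an instance of it. Lemma~\ref{lem:det} is the usual elliptical potential bound \citep{dani2008,abbasi2011}. We include proofs of both.

\section{Preliminaries}\label{sec:pre}

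\subsection{Notations}

The model with parameter $w\in\mathbb R^d$ takes the value $f_x(w)$ at $x$; our $d$ is the $d_w$ of \citet{liu2023}. Derivatives are taken in $w$. We write $\|v\|$ for the Euclidean norm and $\|v\|_A^2=v^\top Av$. With $\cU$ the uniform distribution on $\cX$, the loss is $L(w)=\E_{x\sim\cU}(f_x(w)-f_x(w^*))^2$. Each noise variable is independent of everything before it and satisfies $\E e^{s\eta}\le e^{s^2\sigma^2/2}$ for all real $s$.

As in the original theorem, $\tO$ hides logarithms and factors polynomial in the problem constants other than $d$, $1/\mu$ and $T$. The exponent $\gamma$ below is regarded as fixed.

\subsection{Assumptions}

\begin{assumption}[Realizability]\label{ass:real}
The parameter set is $\cW\subset[0,1]^d$, and some $w^*\in\cW$ satisfies $f(x)=f_x(w^*)$ for all $x$.
\end{assumption}

\begin{assumption}[Bounded and smooth model]\label{ass:smooth}
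For positive constants $F,C_g,C_h$ and all $x\in\cX$,
\[
|f_x(w)|\le F,\qquad \|\nabla f_x(w)\|\le C_g,\qquad \|\nabla^2f_x(w)\|_{\mathrm{op}}\le C_h .
\]
\end{assumption}

\citet{liu2023} state these bounds for $w\in\cW$. Their algorithm also evaluates the model on the sets $\Ball_t$, which are not intersected with $\cW$. As their proof does, we take the two derivative bounds to hold on these sets and on segments between points of $\cW$. On the event that we construct, every $\Ball_t$ lies within distance $2\sqrt{\beta_T/\lambda}$ of $w^*$, where $\beta_T$ and $\lambda$ are the inputs described below. So bounds on $\cW$ alone suffice if $\cW$ is convex and contains that neighborhood.

\begin{assumption}[Growth of the loss]\label{ass:growth}
For some $0<\mu<d$, $\tau>0$ and $0<\gamma<2$, all $w\in\cW$ satisfy
\[
\phi(\|w-w^*\|)\le 2L(w),\qquad\text{where }\phi(r)=\min\{\mu r^2,\tau r^\gamma\}.
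\]
\end{assumption}

The original theorem also assumes that $L$ is locally self-concordant. We do not use this.

\textbf{Additional notations.} Fix a failure probability $\delta\in(0,1)$ and put
\[
M=\max\{F,\sigma\},\qquad \iota=\log\frac{12T(1+C_g/F)}{\delta},\qquad K=96\,dF^2\iota\,(M/F)^{4/\gamma}.
\]
Then $\iota\ge1$ and $96\,dM^2\iota\le K=\tO(d)$.

\section{Main Results}\label{sec:main}

We recall the algorithm in Section~\ref{sec:alg} and state the regret bound in Section~\ref{sec:bound}.

\subsection{Algorithm}\label{sec:alg}

GO-UCB takes the phase lengths $n$ and $T$, a weight $\lambda>0$ and radii $\beta_1\le\dots\le\beta_T$. As in its original description, the optima below are assumed to be attained.

\textbf{Phase I.} Draw $x'_1,\dots,x'_n$ independently from $\cU$, observe $y'_j=f(x'_j)+\eta'_j$, and set
\[
\hat w_0\in\argmin_{w\in\cW}\sum_{j=1}^n\big(f_{x'_j}(w)-y'_j\big)^2 .
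\]

\textbf{Phase II.} Write $g_i=\nabla f_{x_i}(\hat w_i)$. In round $t=1,\dots,T$, form
\begin{gather}
\Sigma_t=\lambda I+\sum_{i=1}^{t-1}g_ig_i^\top,\qquad
\hat w_t=\Sigma_t^{-1}\Big(\lambda\hat w_0+\sum_{i=1}^{t-1}g_i\big(g_i^\top\hat w_i+y_i-f_{x_i}(\hat w_i)\big)\Big),\label{eq:est}\\
\Ball_t=\{w:\|w-\hat w_t\|_{\Sigma_t}^2\le\beta_t\}.\nonumber
\end{gather}
Then query $x_t\in\argmax_{x\in\cX}\max_{w\in\Ball_t}f_x(w)$ and observe $y_t$.\footnote{The sums in \citet{liu2023} start at $i=0$, although their algorithm makes no query $x_0$. We omit that term. If an arbitrary query $x_0$ is added, the same proof runs from $t=0$ and the regret bound grows by $2F$.}

\subsection{Regret Upper Bound}\label{sec:bound}

\begin{theorem}[Cumulative regret of GO-UCB]\label{thm:main}
Let Assumptions \ref{ass:real}--\ref{ass:growth} hold, and let
\begin{equation}\label{eq:T}
T>96^2\,d^2F^4\iota^2\left(\frac{\mu^{\gamma/(2-\gamma)}}{\tau^{2/(2-\gamma)}}\right)^2 .
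\end{equation}
Run GO-UCB with $n=\lceil\sqrt T\rceil$ and $\lambda=C_\lambda\sqrt T$, where
\begin{equation}\label{eq:tuning}
C_\lambda\ge C_0:=C_g^2+\frac{4C_h^2K}{\mu}+2C_h\sqrt{K\iota},
\qquad
\beta_1\ge\beta_*:=2K\Big(\frac{C_\lambda}{\mu}+\iota\Big).
\end{equation}
Then with probability at least $1-\delta$,
\begin{equation}\label{eq:regret}
R_{n+T}\le 2Fn+\sqrt{8T\beta_Td\iota}+\frac{C_hT\beta_T}{\lambda}.
\end{equation}
In particular, for suitable factors $A_1,A_2=\tO(1)$, the original tuning
\begin{equation}\label{eq:original}
C_\lambda=A_1\frac{d^2}{\mu},\qquad
\beta_t=A_2\Big(d\sigma^2+\frac{d^3}{\mu^2}+\frac{d^3t}{\mu^2T}\Big)
\end{equation}
satisfies \eqref{eq:tuning} and gives
\[
R_{n+T}=\tO\big(F\sqrt T+\sqrt{T\beta_Td}\big)=\tO\Big(\frac{d^2\sqrt T}{\mu}\Big).
\]
\end{theorem}

\begin{remark}[Comparison with the original statement]
This contains Theorem 4.1 of \citet{liu2023}. Their condition on $T$ replaces the fraction in \eqref{eq:T} by its maximum with a self-concordance term, and their intermediate bound has one more nonnegative term under the square root. They leave the universal constant and the logarithm $\iota$ unspecified; our $\iota$ involves the Lipschitz constant $C_g$ where they list $C_h$. Their proof uses $\sigma\le F/2$, in which case $K=96\,dF^2\iota$. The factor $(M/F)^{4/\gamma}$ serves only to cover larger noise under the same condition on $T$.
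\end{remark}

\begin{remark}[Choice of $\lambda$]
Take $C_\lambda=C_0=\tO(d/\mu+\sqrt d)$ and $\beta_t=\beta_*=\tO(d^2/\mu^2+d)$. By \eqref{eq:close} below, the last term of \eqref{eq:regret} is at most $\sqrt{T\beta_*}$. The regret is therefore $\tO((d^{3/2}/\mu+d)\sqrt T)$.
\end{remark}

\section{Proof Overview}\label{sec:overview}

We state the steps here, under the hypotheses of Theorem~\ref{thm:main}. Appendix~\ref{app:aux} proves two elementary facts, and Appendix~\ref{app:proofs} proves each step in full. Let $\cE_0$ be the event that all $n+T$ noise variables satisfy $\eta^2\le2M^2\iota$.

\subsection{Regression Oracle Guarantee}

\begin{lemma}[Pilot estimate]\label{lem:pilot}
There is an event $\cE_1$ of probability at least $1-\delta/3$ such that on $\cE_0\cap\cE_1$,
\[
\|\hat w_0-w^*\|^2\le\frac{K}{\mu n}.
\]
\end{lemma}

A union bound over a grid gives $L(\hat w_0)=\tO(d/n)$, and the growth condition turns this directly into a distance.

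\subsection{Feasibility of $\Ball_t$}

Define
\[
V_t=\|\hat w_t-w^*\|^2_{\Sigma_t},\qquad
q_t=g_t^\top\Sigma_{t+1}^{-1}g_t,\qquad
z_t=g_t^\top(\hat w_t-w^*),\qquad
a_t=(1-q_t)z_t ,
\]
where $\Sigma_{t+1}=\Sigma_t+g_tg_t^\top$ also for $t=T$. All four numbers are determined before $\eta_t$ is drawn. The next lemma is the heart of the proof.

\begin{lemma}[One-step inequality]\label{lem:step}
If $t<T$ and $w^*\in\Ball_t$, then
\[
V_{t+1}\le V_t+2q_t\eta_t^2+\Big(2a_t\eta_t-\frac{a_t^2}{2}\Big)+\frac{C_h^2}{\lambda^2}V_t^2 .
\]
\end{lemma}

With high probability, $V_1$ and all the noise terms add up to at most $\beta_*/2$. As long as $V_t\le\beta_*$, the quadratic terms also add up to at most $\beta_*/2$. This gives the following lemma.

\begin{lemma}[Feasibility]\label{lem:ball}
With probability at least $1-\delta$, for all $1\le t\le T$ we have $V_t\le\beta_*$, and hence $w^*\in\Ball_t$.
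\end{lemma}

\subsection{Regret Analysis}

\begin{lemma}[Regret of one round]\label{lem:round}
If $w^*\in\Ball_t$, then $r_t\le\sqrt{8\beta_tq_t}+C_h\beta_t/\lambda$.
\end{lemma}

The $q_t$ sum to at most $d\iota$, so the Cauchy--Schwarz inequality yields Theorem~\ref{thm:main}.

\section{Conclusion}

The regret bound of GO-UCB follows from a scalar recursion for $V_t$. The moving linearization adds just one term, $C_h^2V_t^2/\lambda^2$, to the recursion for a linear model, and this term explains why $\lambda$ is taken of order $\sqrt T$. The price of the elementary argument is one extra logarithm in the noise part of the radius, compared with the self-normalized inequality. It does not affect the $\tO$ bound.

\appendix

\section{Auxiliary Technical Lemmas}\label{app:aux}

Throughout the appendices, $\theta=1/(4M^2)$.

\begin{lemma}[Noise]\label{lem:noise}
For each noise variable $\eta$ and each real $a$,
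\begin{equation}\label{eq:noise}
\E\exp\big(\theta(2a\eta-a^2/2)\big)\le1 .
\end{equation}
Moreover, $\cE_0$ has probability at least $1-\delta/3$.
\end{lemma}

\begin{proof}
The left side of \eqref{eq:noise} is at most $\exp(2\theta^2a^2M^2-\theta a^2/2)=1$. Markov's inequality with $a=\pm2M\sqrt{2\iota}$ gives $\Pr(\eta^2>2M^2\iota)\le2e^{-\iota}$. There are $n+T\le2T$ noise variables, and $4Te^{-\iota}\le\delta/3$.
\end{proof}

\begin{lemma}[Determinant]\label{lem:det}
For $t\le T$ we have $\Sigma_{t+1}\preceq2\Sigma_t$, \ $0\le q_t<1$, and $\sum_{i=1}^tq_i\le d\iota$.
\end{lemma}

\begin{proof}
Since $\lambda\ge C_g^2$, we have $g_ig_i^\top\preceq\lambda I$. Thus $\Sigma_{t+1}\preceq2\Sigma_t$ and $\Sigma_{t+1}\preceq(1+T)\lambda I$. Taking determinants in $\Sigma_i=\Sigma_{i+1}-g_ig_i^\top$ gives $1-q_i=\det\Sigma_i/\det\Sigma_{i+1}\in(0,1]$. Hence
\[
\sum_{i=1}^tq_i\le-\sum_{i=1}^t\log(1-q_i)=\log\det(\Sigma_{t+1}/\lambda)\le d\log(1+T)\le d\iota.\qedhere
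\]
\end{proof}

\section{Complete Proofs}\label{app:proofs}

\subsection{Regression Oracle Guarantee}

\begin{proof}[Proof of Lemma~\ref{lem:pilot}]
For $w\in\cW$, let $h_j=h_j(w)=f_{x'_j}(w)-f_{x'_j}(w^*)$, so that $|h_j|\le2M$. Put
\[
\Phi(w)=\frac n4L(w)+\sum_{j=1}^n(2h_j\eta'_j-h_j^2).
\]
The sum is the empirical squared error of $w^*$ minus that of $w$. Therefore $\Phi(\hat w_0)\ge nL(\hat w_0)/4$.

Fix $w$. Apply \eqref{eq:noise} given $x'_j$, and then the bound $e^{-u}\le1-u/2$ on $[0,1]$:
\[
\E e^{\theta(2h_j\eta'_j-h_j^2)}\le\E e^{-\theta h_j^2/2}\le1-\theta L(w)/4\le e^{-\theta L(w)/4}.
\]
By independence, $\E e^{\theta\Phi(w)}\le1$.

Cut $[0,1]^d$ into $m^d$ equal cubes, where $m=\lceil nC_g/F\rceil$, and fix one point $v\in\cW$ in each cube that meets $\cW$. Let $\cE_1$ be the event that $\Phi(v)\le4M^2d\iota$ at all these points. By Markov's inequality it fails with probability at most $(me^{-\iota})^d\le\delta/3$. Between two points of $\cW$ in one cube, each $f_x$ changes by at most $C_g\sqrt d/m\le Md/n$. So $L$ and each $h_j^2$ change by at most $4M^2d/n$, and on $\cE_0$ the function $\Phi$ changes by at most $(5+2\sqrt{2\iota})M^2d\le8M^2d\iota$. On $\cE_0\cap\cE_1$ we conclude that $\Phi(\hat w_0)\le12M^2d\iota$, and Assumption~\ref{ass:growth} gives
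\[
\phi(\|\hat w_0-w^*\|)\le2L(\hat w_0)\le96\,dM^2\iota/n .
\]

It remains to invert $\phi$. Let $\rho=\sqrt{96\,dF^2\iota/(\mu n)}$ and $\kappa=(M/F)^{2/\gamma}\ge1$. Condition \eqref{eq:T} gives $\rho^{2-\gamma}\le\tau/\mu$, so $\phi(\rho)=\mu\rho^2$ and $\phi(\kappa\rho)\ge\kappa^\gamma\phi(\rho)=96\,dM^2\iota/n$. As $\phi$ is strictly increasing, $\|\hat w_0-w^*\|^2\le\kappa^2\rho^2=K/(\mu n)$.
\end{proof}

\subsection{Feasibility of $\Ball_t$}

Taylor's theorem and $\Sigma_t\succeq\lambda I$ give, for every $w\in\Ball_t$,
\begin{equation}\label{eq:taylor}
\big|f_{x_t}(w)-f_{x_t}(\hat w_t)-g_t^\top(w-\hat w_t)\big|\le\frac{C_h}{2\lambda}\|w-\hat w_t\|^2_{\Sigma_t}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
We drop the index $t$ from $g,q,z,a,\eta$. By \eqref{eq:taylor} at $w^*$,
\[
y_t-f_{x_t}(\hat w_t)=\xi-z,\qquad\text{where }\xi=\eta+b\text{ and }|b|\le\frac{C_hV_t}{2\lambda}.
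\]
By \eqref{eq:est}, $\Sigma_{t+1}\hat w_{t+1}=\Sigma_t\hat w_t+gg^\top\hat w_t+(\xi-z)g$, that is,
\[
\hat w_{t+1}-w^*=(\hat w_t-w^*)+(\xi-z)\Sigma_{t+1}^{-1}g .
\]
Expanding the squared $\Sigma_{t+1}$-norm and using $0\le q<1$, we get
\begin{align*}
V_{t+1}&=(V_t+z^2)+2z(\xi-z)+q(\xi-z)^2\\
&=V_t+q\xi^2+2a\xi-(1-q)z^2\\
&\le V_t+q\xi^2+2a\eta+2ab-a^2 .
\end{align*}
Now substitute $q\xi^2\le2q\eta^2+2b^2$ and $2ab\le a^2/2+2b^2$, and note that $4b^2\le C_h^2V_t^2/\lambda^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ball}]
Each $a_i$ is determined before $\eta_i$. Applying \eqref{eq:noise} conditionally, one round at a time, gives $\E\exp\big(\theta\sum_{i\le t}(2a_i\eta_i-a_i^2/2)\big)\le1$. By Markov's inequality, the event
\[
\cE_2=\Big\{\sum_{i=1}^t(2a_i\eta_i-a_i^2/2)\le4M^2\iota\ \text{ for all }t\le T\Big\}
\]
fails with probability at most $Te^{-\iota}\le\delta/3$. We work on $\cE_0\cap\cE_1\cap\cE_2$, which has probability at least $1-\delta$. Multiplying $C_\lambda\ge4C_h^2K/\mu+2C_h\sqrt{K\iota}$ by $C_\lambda$ shows that
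\begin{equation}\label{eq:close}
C_\lambda^2\ge4C_h^2KC_\lambda/\mu+4C_h^2K\iota=2C_h^2\beta_* .
\end{equation}

Since $\hat w_1=\hat w_0$ and $\Sigma_1=\lambda I$, Lemma~\ref{lem:pilot} gives $V_1\le KC_\lambda/\mu\le\beta_*$. Suppose that $V_1,\dots,V_t\le\beta_*$ for some $t<T$. Sum Lemma~\ref{lem:step} over these rounds, and bound $\sum_i2q_i\eta_i^2$ by $\cE_0$ and Lemma~\ref{lem:det}:
\[
V_{t+1}\le\Big(\frac{KC_\lambda}{\mu}+4M^2d\iota^2+4M^2\iota\Big)+\frac{C_h^2T\beta_*^2}{\lambda^2}
\le\frac{\beta_*}{2}+\frac{\beta_*}{2}.
\]
The last step uses $8M^2d\iota^2\le K\iota$ for the bracket, and $\lambda^2=C_\lambda^2T$ with \eqref{eq:close} for the other term. The lemma follows by induction.
\end{proof}

\subsection{Regret Analysis}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $\tilde w$ maximize $f_{x_t}$ over $\Ball_t$. Since $w^*\in\Ball_t$, the choice of $x_t$ gives $f^*\le f_{x_t}(\tilde w)$. By \eqref{eq:taylor} at $\tilde w$ and at $w^*$,
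\[
r_t\le g_t^\top(\tilde w-w^*)+\frac{C_h\beta_t}{\lambda}
\le\sqrt{q_t}\,\|\tilde w-w^*\|_{\Sigma_{t+1}}+\frac{C_h\beta_t}{\lambda}.
\]
Both points lie in $\Ball_t$ and $\Sigma_{t+1}\preceq2\Sigma_t$, so the norm is at most $\sqrt{8\beta_t}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Phase I costs at most $2Fn$. On the event of Lemma~\ref{lem:ball}, sum Lemma~\ref{lem:round} over $t$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:det} give $\sum_t\sqrt{q_t}\le\sqrt{Td\iota}$, which proves \eqref{eq:regret}.

It remains to check the tuning \eqref{eq:original}. Since $\mu<d$, both $d^2/\mu$ and $d^3/\mu^2$ are at least $d$. Hence $C_0=\tO(d/\mu+\sqrt d)$ is at most $A_1d^2/\mu$ for some $1\le A_1=\tO(1)$. For any such $A_1$, the number $\beta_*=\tO(d^3/\mu^2+d)$ is at most $A_2d^3/\mu^2$ for some $1\le A_2=\tO(1)$. Then \eqref{eq:tuning} holds and $d^3/\mu^2\le\beta_T=\tO(d^3/\mu^2)$. The last term of \eqref{eq:regret} is $\tO(d\sqrt T/\mu)$, and $d\sqrt T/\mu\le\sqrt{T\beta_Td}$. Therefore
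\[
R_{n+T}=\tO\big(F\sqrt T+\sqrt{T\beta_Td}\big)=\tO\big(d^2\sqrt T/\mu\big).\qedhere
\]
\end{proof}

\end{document}
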